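# Transformations that preserve elicitability and their consistent loss functions

Claude

*Autonomous unpublished manuscript*

**Abstract**: Transforming the realization variable of a (strictly) consistent loss function gives a (strictly) consistent loss function for a transformed functional, and a converse holds for bijections. We strengthen this result in two directions. First, we classify all transformations of distributions that preserve elicitability, assuming no continuity, measurability, linearity or injectivity. On rich classes of distributions, and unless its image lies on a line, a transformation preserves elicitability if and only if it preserves identifiability, and if and only if it is a reweighting followed by a Markov kernel. Means of three-valued functions suffice to test this, whereas means of two-valued functions do not. Second, we give a necessary and sufficient condition under which every consistent loss function of the transformed functional is a transformed loss function, up to a term free of the prediction. On rich classes, the condition holds for every measurable transformation of the realization variable, bijective or not. This second result applies to functionals without boundary predictions and requires no regularity of the loss in the prediction.

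**Keywords**: consistent scoring function; elicitable functional; identification function; Markov kernel; weighted loss.

## 1. Introduction

Point predictions are compared by means of loss functions, and their calibration is checked by means of identification functions ([1], [2]). Both must match the statistical functional that is being predicted. Because only some functionals admit such functions, rules that generate new examples from old ones are of practical value.

Tyralis and Papacharalampous [3] study one such rule. If $S(z,y)$ is (strictly) consistent for a functional $T$, then $S(z,g(y))$ is (strictly) consistent for $T$ evaluated at the distribution of $g(\underline y)$, and likewise for identification functions [3, Theorems 3 and 4]. For bijective $g$ they obtain equivalences. Together with Osband's revelation principle [4], these explain loss functions of the form $S(g(z),g(y))$ [3, Remark 1].

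Two questions remain. A distribution can also be weighted, perturbed by noise, distorted, standardized or replaced by its tail, so which transformations obey the same rule? Moreover, a non-injective $g$ discards information, so can that information be used to build further consistent loss functions? Our contributions are as follows:

a. Classification of transformations: Theorem 3 determines all nondegenerate maps of a convex class of distributions that preserve elicitability, and shows that the same maps preserve identifiability. On rich classes, the corresponding loss functions are $w(y)\int S(z,u)K(y,\mathrm du)$, where $w$ is a weight and $K$ is a Markov kernel.

b. Classification of loss and identification functions: Theorem 4 determines exactly when this construction is exhaustive for functionals without boundary predictions. Theorem 5 shows that on rich classes it is exhaustive for every measurable $g$. For such functionals, the equivalences of [3] therefore hold without bijectivity.

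Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 contains the new theorems, with examples on the role of their hypotheses. Applications follow in Section 5, and Sections 6 and 7 close the paper. Auxiliary results and proofs are in Appendices A and B.

## 2. Literature review

Existing transformation principles give sufficient conditions. Bijections of the prediction were treated by [4] and weights by [1, Theorem 5]. Transformations of the realization were treated by [3] and, for loss functions, earlier by [5, Proposition 2.4]. Related constructions for kernel scores appear in [6]. Passing a loss through a Markov kernel is familiar from learning with corrupted labels [7], and elicitation through noisy experiments is studied in [8]. The tail transformation is handled in [9] by predicting a quantile alongside the target. We claim no novelty for the sufficiency of weights and kernels. The new content of Theorem 3 is their necessity, which to our knowledge has not been established before.

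Complete descriptions of consistent loss functions are available for expectations and their ratios ([10], [11]). Under regularity conditions, they are also available for continuous real-valued functionals [12] and, through Osband's principle, for identifiable functionals with differentiable expected losses [2]. Identification functions are described in [13]. Where these descriptions apply, the factorization in Theorem 5 can be read off from them. Our result on loss functions needs no identification function, no differentiability and no structure on the set of predictions.

Two ideas in the proofs have precedents. The proof of Theorem 3 contains a local version of the fundamental theorem of projective geometry. Local versions for injective maps are given in [14] and [15], and non-injective maps of whole projective spaces are treated in [16]. The functional equation in our Step 3 is the classical one, but here injectivity on suitable triangles, measurability and the integral form must all be derived from elicitability. Lemma 2 uses the monotonicity of supporting hyperplanes along sets on which the minimal expected loss is affine. A related estimate is used for a different purpose in [17, Lemma 7].

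## 3. Notation and theory of consistent loss functions

### 3.1 Distributions and statistical functionals

Let $I$ and $J$ be Borel subsets of Euclidean spaces, and let $\mathcal M(I)$ be the set of all Borel probability distributions on $I$. Measurable means Borel measurable. Random variables are underlined, and $\delta_y$ is the point mass at $y$. For a finite measure $F$ we write

$$F[v]:=\int v\,\mathrm dF, \tag{3.1}$$

so that $F[v]=\mathbb E_F[v(\underline y)]$ for a distribution. Given $\mathcal F\subseteq\mathcal M(I)$, a measurable function is $\mathcal F$-integrable if it is integrable under every $F\in\mathcal F$. A statement holds almost surely (a.s.) if it holds $F$-almost surely for every $F\in\mathcal F$.

A functional $T$ on $\mathcal F$ assigns to each $F\in\mathcal F$ a nonempty subset $T(F)$ of a set $D$ of predictions. The set $D$ is arbitrary, and singletons are identified with their elements.

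### 3.2 Loss and identification functions

A loss function is a map $S:D\times I\to\mathbb R$ such that $S_z:=S(z,\cdot)$ is $\mathcal F$-integrable for every $z$. The same notation and integrability requirement apply to maps $V:D\times I\to\mathbb R^m$, where $m$ is any positive integer.

**Definition 1** ([1], [2]): $S$ is $\mathcal F$-consistent for $T$ if

$$T(F)\subseteq\operatorname*{arg\,min}_{z\in D}F[S_z]\quad\text{for all }F\in\mathcal F. \tag{3.2}$$

$V$ is an $\mathcal F$-identification function for $T$ if

$$T(F)\subseteq\{z\in D:F[V_z]=0\}\quad\text{for all }F\in\mathcal F. \tag{3.3}$$

Either property is strict if the inclusion is always an equality. $T$ is elicitable if it has a strictly consistent loss function, and identifiable if it has a strict identification function.■

Adding or removing predictions that are never correct affects neither elicitability nor identifiability. If $T$ has either property, then each level set $\{F:z\in T(F)\}$ is defined by affine equations or weak affine inequalities in $F$. In particular, it is convex when $\mathcal F$ is convex [4].

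### 3.3 Known transformation principles

A *transformation* is any map $\Phi:\mathcal F\to\mathcal M(J)$. Its image is always denoted by $\mathcal G:=\Phi(\mathcal F)$. A functional $T$ on $\mathcal G$ gives the functional $T\circ\Phi$ on $\mathcal F$.

A *weight* is a measurable $w:I\to[0,\infty)$ with $0<F[w]<\infty$ for all $F\in\mathcal F$. For a weight $w$ and a measurable $g:I\to J$, put

$$\Phi_{w,g}(F)(B):=F[w\,\mathbb 1_{g^{-1}(B)}]/F[w]. \tag{3.4}$$

**Theorem 1** ([1], [4]; see [3, Theorem 2]): Let $\gamma:D'\to D$ be a bijection. Then $S$ is (strictly) consistent for $T$ if and only if $S(\gamma(z),y)$ is (strictly) consistent for $\gamma^{-1}(T)$. The same holds for (strict) identification functions.■

**Theorem 2** ([3, Theorems 3 and 4], [5]): Let $\Phi=\Phi_{1,g}$. If $S$ is (strictly) $\mathcal G$-consistent for $T$, then $S(z,g(y))$ is (strictly) $\mathcal F$-consistent for $T\circ\Phi$, and likewise for (strict) identification functions. If $g$ is a bijection, then $T$ is elicitable (identifiable) if and only if $T\circ\Phi$ is.■

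### 3.4 Rich classes and open functionals

**Definition 2**: A class $\mathcal F$ is *rich* if it is convex and satisfies one of the following:

(R1) $\mathcal F$ contains all point masses.

(R2) There is a distribution $\mu$ such that every member of $\mathcal F$ has a $\mu$-density, and every distribution with a bounded $\mu$-density belongs to $\mathcal F$.■

The distributions on $\mathbb R^d$ with finite $p$th moment satisfy (R1). Those among them with a Lebesgue density satisfy (R2), with $\mu$ Gaussian. For a rich class and an $\mathcal F$-integrable $v$,

$$F[v]\ge0\ \text{ for all }F\in\mathcal F\quad\Longrightarrow\quad v\ge0\ \text{ a.s.}, \tag{3.5}$$

and the same holds with $=$ or $>$ on both sides. To see this, use point masses or condition $\mu$ on the set where the conclusion fails.

**Definition 3**: Let $T$ be a functional on a convex set $\mathcal G$. A prediction $z$ is *interior* if for every $P\in\mathcal G$ there are $P'\in\mathcal G$ and $\lambda\in(0,1)$ such that

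$$z\in T(\lambda P+(1-\lambda)P'). \tag{3.6}$$

Otherwise it is a *boundary* prediction. $T$ is *open* if every $z\in D$ is interior.■

Suppose that $V$ is a strict identification function and that $0$ is an interior point of $\{P[V_z]:P\in\mathcal G\}$, as in Assumption (V1) of [2]. Then $z$ is interior: choose $P'$ with $P'[V_z]=-\varepsilon P[V_z]$ for a small $\varepsilon>0$, and take $\lambda=\varepsilon/(1+\varepsilon)$.

**Running example 1.1**: Let $\mathcal G$ be convex and contain all point masses, and let $D=J$. If $J$ is an open interval and first moments are finite, the preceding observation shows that the mean and all expectiles are open. Quantiles on an interval and the mode on a countable set are also open, as one sees by taking $P'=\delta_z$ and $\lambda$ small.■

## 4. Transforming distributions in loss/identification functions

### 4.1 Characterization of the transformations

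**Definition 4**: $\Phi$ *preserves elicitability* if $T\circ\Phi$ is elicitable on $\mathcal F$ whenever $T$ is elicitable on $\mathcal G$. Preservation of identifiability is defined in the same way. $\Phi$ is *nondegenerate* if $\mathcal G$ is not contained in a line of the space of signed measures.■

**Definition 5**: $\Phi$ is a *weighted randomization* if there are a weight $w$ and a Markov kernel $K$ from $I$ to $J$ such that

$$\Phi(F)(B)=F[w\,K(\cdot,B)]/F[w] \tag{4.1}$$

for all $F\in\mathcal F$ and Borel sets $B\subseteq J$.■

The choice $K(y,\cdot)=\delta_{g(y)}$ gives $\Phi_{w,g}$. For a weighted randomization and a $\mathcal G$-integrable $f$, define $Af(y):=w(y)\int f(u)K(y,\mathrm du)$, with value $0$ where the integral does not converge absolutely. By the theorems of Tonelli and Fubini, $Af$ is $\mathcal F$-integrable and

$$F[Af]=F[w]\,\Phi(F)[f]. \tag{4.2}$$

The positive factor $F[w]$ changes neither minimizers nor zeros. Hence $(z,y)\mapsto AS_z(y)$ is (strictly) consistent for $T\circ\Phi$ exactly when $S$ is (strictly) consistent for $T$, and likewise for identification functions. Our first main result says that no other transformations are available. It is proved in Appendix B.

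**Theorem 3**: Let $\mathcal F$ be convex and let $\Phi:\mathcal F\to\mathcal M(J)$ be any nondegenerate map. The following are equivalent:

a. $\Phi$ preserves elicitability.

b. $\Phi$ preserves identifiability.

c. There is an $\mathcal F$-integrable $w$, with $F[w]>0$ on $\mathcal F$, such that every $\mathcal G$-integrable $f$ admits an $\mathcal F$-integrable $v_f$ with

$$\Phi(F)[f]=F[v_f]/F[w]\quad\text{for all }F\in\mathcal F. \tag{4.3}$$

If $\mathcal F$ is rich, these are also equivalent to each of the following:

d. For every measurable $f:J\to\mathbb R$ with at most three values, the functional $F\mapsto\Phi(F)[f]$ is elicitable or identifiable.

e. $\Phi$ is a weighted randomization.

In that case $K$ is a.s. unique, and $w$ is a.s. unique up to a positive constant factor.■

Under (R1), the kernel must be $K(y,\cdot)=\Phi(\delta_y)$. Thus a nondegenerate transformation that preserves elicitability is determined, up to a weight, by its action on point masses.

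### 4.2 Characterization of loss and identification functions

We next ask whether (4.2) produces all consistent loss functions of $T\circ\Phi$. Note that the image of a convex class under a weighted randomization is convex (Appendix A), so Definition 3 applies.

**Definition 6**: A weighted randomization has the *lifting property* if the following holds. Whenever $v$ is $\mathcal F$-integrable and $F[v]/F[w]$ depends on $F$ only through $\Phi(F)$, there is a $\mathcal G$-integrable $f$ with $F[v]/F[w]=\Phi(F)[f]$ for all $F\in\mathcal F$.■

For $w=1$, this concerns parameters that are determined by the law of the transformed variable. It says that if such a parameter has an unbiased estimator based on $\underline y$, then it has one based on the transformed variable.

**Theorem 4**: Let $\mathcal F$ be convex and let $\Phi$ be a weighted randomization. The following are equivalent, where in (b)–(e) $T$ ranges over all open functionals on $\mathcal G$:

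a. $\Phi$ has the lifting property.

b. For every (strictly) $\mathcal F$-consistent loss function $\tilde S$ for $T\circ\Phi$, there are a (strictly) $\mathcal G$-consistent loss function $S$ for $T$ and an $\mathcal F$-integrable $a$ with

$$F[\tilde S_z]=F[AS_z+a]\quad\text{for all }z\in D,\ F\in\mathcal F. \tag{4.4}$$

c. $T\circ\Phi$ is elicitable if and only if $T$ is elicitable.

d. For every (strict) $\mathcal F$-identification function $\tilde V$ for $T\circ\Phi$, there is a (strict) $\mathcal G$-identification function $V$ for $T$ with $F[\tilde V_z]=F[AV_z]$ for all $z$ and $F$.

e. $T\circ\Phi$ is identifiable if and only if $T$ is identifiable.■

On rich classes, transformations of the realization variable always pass this test. The proofs of Theorem 4 and of the next theorem are in Appendix B.

**Theorem 5**: Let $\mathcal F$ be rich, let $w$ be a weight and let $g:I\to J$ be any measurable function. Then $\Phi=\Phi_{w,g}$ has the lifting property. For every open functional $T$ on $\mathcal G$, the following holds:

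a. A loss function $\tilde S$ is (strictly) $\mathcal F$-consistent for $T\circ\Phi$ if and only if, for every $z\in D$,

$$\tilde S(z,y)=w(y)S(z,g(y))+a(y)\quad\text{a.s.}, \tag{4.5}$$

where $S$ is (strictly) $\mathcal G$-consistent for $T$ and $a$ is $\mathcal F$-integrable.

b. $\tilde V$ is a (strict) $\mathcal F$-identification function for $T\circ\Phi$ if and only if, for every $z\in D$, we have $\tilde V(z,y)=w(y)V(z,g(y))$ a.s., where $V$ is a (strict) $\mathcal G$-identification function for $T$.

c. $T\circ\Phi$ is elicitable (identifiable) if and only if $T$ is elicitable (identifiable).■

Under (R1), these identities hold at every $y$. Theorem 1 now allows the prediction to be transformed as well, by a map that need not be related to $g$.

**Remark 1**: In the setting of Theorem 5, let $\gamma:D'\to D$ be a bijection. Up to null sets, the (strictly) consistent loss functions for $\gamma^{-1}(T\circ\Phi)$ are exactly

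$$w(y)S(\gamma(z),g(y))+a(y), \tag{4.6}$$

and its (strict) identification functions are exactly $w(y)V(\gamma(z),g(y))$, with $S$, $V$ and $a$ as in Theorem 5. The case $w=1$, $\gamma=g$ is the one considered in [3, Remark 1].■

**Running example 1.2**: Let $\underline y$ be a wind vector in $I=\mathbb R^2\setminus\{0\}$, and let $\mathcal F$ consist of all distributions on $I$ with finite third moment. Take $g(y)=\|y\|^3$ and $\gamma(z)=z^3$ for $z>0$. Let $T$ be the mean, a quantile or an expectile. Every consistent loss function for the cube root of $T$ at the law of $\|\underline y\|^3$ has the form $S(z^3,\|y\|^3)+a(y)$, with $S$ consistent for $T$. The observed wind direction can therefore never influence the comparison of two predictions.■

### 4.3 The role of the hypotheses

#### *4.3.1 Two-valued functions do not suffice*

The following example is modeled on the classical construction of linear webs from roots of polynomials [18]. Let $I=[0,1/5]\times[2/5,3/5]$ and $\mathcal F=\mathcal M(I)$. The monic quadratic

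$$q_F(t)=\mathbb E_F[(t-\underline y_1)(t-\underline y_2)] \tag{4.7}$$

has one root $t_1(F)\in[0,1/5]$ and one root $t_2(F)\in[2/5,3/5]$. Let $\Phi(F)$ put masses $t_1$, $t_2$ and $1-t_1-t_2$ on three points. This map is nondegenerate.

On their respective intervals, both roots are identified by $(z-y_1)(z-y_2)$. The integral $\int_0^z(t-y_1)(t-y_2)\,\mathrm dt$ elicits $t_2$, and its negative elicits $t_1$. Furthermore, $t_1+t_2=\mathbb E_F[\underline y_1+\underline y_2]$. By Theorem 1, $\Phi(F)[f]$ is both elicitable and identifiable for every two-valued $f$.

However, $t_2-t_1$ equals $2/5$ at both $\delta_{(0,2/5)}$ and $\delta_{(1/5,3/5)}$, while it equals $\sqrt3/5$ at their equal mixture. This mean of a three-valued function has a nonconvex level set. Hence the number three in Theorem 3(d) is optimal.

#### *4.3.2 Nondegeneracy is needed*

Let $\Phi$ map the Bernoulli distribution with parameter $p$ to that with parameter $p^2$. On Bernoulli distributions, a functional is identifiable exactly when each of its level sets is empty, a singleton or the whole class. Thus $\Phi$ preserves identifiability. It does not satisfy (4.3), because $p^2$ is not a ratio of affine functions.

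#### *4.3.3 Boundary predictions*

Let $I=[0,1]\times\{0,1\}$, $\mathcal F=\mathcal M(I)$, $w=1$ and $g(y)=y_1$, and let $T$ be the mean with $D=[0,1]$. The loss function

$$\tilde S(z,y)=(z-y_1)^2+\mathbb 1\{z=0\}\,y_1y_2 \tag{4.8}$$

is strictly consistent, since the added term is nonnegative and vanishes almost surely when $0$ is the correct prediction. It is not of the form (4.5). Openness therefore cannot be dropped from Theorem 5(a).

Part (c) can still hold in the presence of boundary predictions. Suppose that $w=1$, and that $g$ has a measurable right inverse $s:J\to I$ with $\Phi_{1,s}(\mathcal G)\subseteq\mathcal F$. Applying Theorem 2 to both $g$ and $s$ then gives part (c) for every $T$. This covers all bijections.

## 5. Applications

### 5.1 Distortions of distribution functions

Let $I=J=\mathbb R$, and let $\mathcal F$ be a convex class satisfying (R1). Let $\Phi$ compose the distribution function with a continuous nondecreasing $\psi:[0,1]\to[0,1]$ that fixes $0$ and $1$. The maximum of $n$ independent copies corresponds to $\psi(p)=p^n$, and the tail beyond level $\tau$ to $\psi(p)=\max\{p-\tau,0\}/(1-\tau)$.

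Such a $\Phi$ fixes all point masses. If it satisfies Theorem 3(d), it is therefore a pure reweighting. Evaluating it at two-point distributions gives

$$\psi(p)=\frac{w(y)p}{w(y)p+w(y')(1-p)}\quad\text{for all }y<y'. \tag{5.1}$$

Thus $w(y)/w(y')$ is a constant $\rho>0$ for $y<y'$. Three ordered points give $\rho^2=\rho$, so $\psi$ is the identity. For any other distortion, some three-valued function has a transformed mean that is neither elicitable nor identifiable.

### 5.2 Invertible transformations

Let $J$ have at least three points, and let $\Phi:\mathcal M(I)\to\mathcal M(J)$ be a bijection that preserves elicitability. Then $\Phi=\Phi_{w,g}$ for a measurable bijection $g$. Up to a weight, the transformations in [3, Theorem 3(d)] are thus the only invertible ones.

Indeed, by Theorem 3 and Appendix A, $\Phi$ induces an affine bijection from $\{F/F[w]:F\in\mathcal M(I)\}$ onto $\mathcal M(J)$. This bijection matches the extreme points of the two sets, which are the measures $\delta_y/w(y)$ and $\delta_u$ respectively. Hence $K(y,\cdot)=\delta_{g(y)}$ for a bijection $g$, which is measurable because $K$ is a kernel.

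### 5.3 Joint prediction with an auxiliary functional

Let $\mathcal F$ be convex and let $U$ be a functional on it. Suppose that $U(F)\times\{\Phi(F)[f]\}$ is elicitable or identifiable for every measurable $f$ with at most three values. Taking $f$ constant shows that $\mathcal F_x=\{F:x\in U(F)\}$ is convex. Fixing the first prediction at $x$ shows that condition (d) of Theorem 3 holds on $\mathcal F_x$.

Steps 1–5 of the proof of Theorem 3 do not use richness. Whenever $\Phi$ is nondegenerate on $\mathcal F_x$, they give $\mathcal F_x$-integrable functions with

$$\Phi(F)(B)=F[v_{x,B}]/F[w_x]\quad\text{for all }F\in\mathcal F_x. \tag{5.2}$$

The tail transformation of [9] has this form on the level sets of the $\tau$-quantile, with $w_x=1$ and

$$v_{x,B}(y)=\mathbb 1_B(x)+\mathbb 1\{y>x\}\,(\mathbb 1_B(y)-\mathbb 1_B(x))/(1-\tau). \tag{5.3}$$

Equation (5.2) shows that this kind of structure is necessary for such joint constructions.

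### 5.4 Realized scores and $M$-estimation

Consider Theorem 5 under (R1) with $w=1$. For predictions $z_i$ and realizations $y_i$,

$$\sum_{i=1}^n\tilde S(z_i,y_i)=\sum_{i=1}^nS(z_i,g(y_i))+\sum_{i=1}^na(y_i). \tag{5.4}$$

Score differences and sets of $M$-estimates therefore depend on the realizations only through $g(y_1),\dots,g(y_n)$. If the target is an expectile of the total rainfall at several stations, for example, no consistent loss function can exploit how the observed total is divided among them.

### 5.5 Noisy realizations

If $I$ or $J$ is finite, every weighted randomization of a convex class has the lifting property. In this case $\mathcal G$ spans a finite-dimensional space, whose dual is spanned by the maps $P\mapsto P(B)$. The ratio in Definition 6 is an affine function on $\mathcal G$ (Appendix A), so it is the integral of a simple function. All conclusions of Theorem 4 thus hold for arbitrary noise on finitely many labels.

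In contrast, let $\mathcal F=\mathcal M(\mathbb R)$ and let $\Phi$ add independent standard Gaussian noise. This map is injective, so $v=\mathbb 1_{(-\infty,0]}$ satisfies the premise of Definition 6. Lifting would require $v=Af$ everywhere. But $Af$ is continuous for every $\mathcal G$-integrable $f$, by dominated convergence. By Theorem 4, some open $T$ is not elicitable although $T\circ\Phi$ is. Bijectivity of $\Phi:\mathcal F\to\mathcal G$ is therefore neither necessary nor sufficient for the converse implications.

## 6. Discussion and future outlook

Theorem 3 concerns rules that work for all functionals at once. A transformation outside the classified family may still preserve the elicitability of particular functionals, as strictly increasing distortions do for quantiles. Classifying the transformations that preserve a prescribed smaller family is a natural next problem, and Section 4.3.1 shows that new examples can arise.

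Our necessity arguments use convexity of the class and finiteness of expected losses. They do not cover nonconvex parametric families. We also leave open whether Theorem 5(c) extends to functionals with boundary predictions when no right inverse as in Section 4.3.3 exists.

## 7. Conclusions

On rich classes, weighted randomizations are the only nondegenerate transformations that preserve elicitability, and the only ones that preserve identifiability. The lifting property decides whether they generate all consistent loss functions and all identification functions of transformed open functionals. Every measurable transformation of the realization variable has this property on a rich class, so for open functionals the equivalences known for bijections extend to all such transformations.

## Appendix A Auxiliary notation and results

We write $[F,G]$ for the segment joining $F$ and $G$, and $\operatorname{aff}$ for the affine hull. Probability distributions are affinely independent exactly when they are linearly independent. Two classical theorems are used:

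- Sierpiński's theorem [19]: if a compact interval is a countable union of pairwise disjoint closed sets, then only one of them is nonempty.
- Lusin's separation theorem [20, Theorem 14.7]: for two disjoint analytic subsets of a standard Borel space, some Borel set contains the first and misses the second. Measurable images of Borel sets are analytic.

We also use a normalization. Let $\mathcal F$ be convex, and let $W:\mathcal F\to(0,\infty)$ be such that $\Psi(F):=W(F)\Phi(F)$ is affine. Setting $\Psi(cF)=c\Psi(F)$ gives an additive map on the convex cone $\mathcal C=\{cF:c>0,\ F\in\mathcal F\}$. Hence

$$\mathcal H:=\{F/W(F):F\in\mathcal F\}=\{X\in\mathcal C:\Psi(X)(J)=1\} \tag{A.1}$$

is convex. Since $\Psi(F/W(F))=\Phi(F)$, the map $\Psi$ sends $\mathcal H$ affinely onto $\mathcal G$, and $\mathcal G$ is convex. If an affine function on $\mathcal H$ has the form $h\circ\Psi$, then $h$ is affine on $\mathcal G$. For a weighted randomization we take $W(F)=F[w]$, so that $F[v]/F[w]=X[v]$ for $X=F/W(F)$.

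**Lemma 1**: Let $h$ and $h'$ be affine functions on a convex set. If $h$ takes both signs and $h'$ vanishes wherever $h$ does, then $h'$ is a constant multiple of $h$.

**Proof**: If $h(X)>0>h(Y)$, then $h$ vanishes at the mixture of $X$ and $Y$ with weights proportional to $-h(Y)$ and $h(X)$. So does $h'$, which gives $h'(X)/h(X)=h'(Y)/h(Y)$. Thus $h'/h$ is constant on $\{h\ne0\}$.■

**Lemma 2**: Let $\mathcal H$ be a convex set of finite measures, and let $\Psi$ map it affinely onto a subset $\mathcal G$ of a vector space. Let $T$ assign a nonempty subset of $D$ to each point of $\mathcal G$. Suppose that all $\tilde S_z$ are integrable under all $X\in\mathcal H$, and that every element of $T(\Psi(X))$ minimizes $z\mapsto X[\tilde S_z]$. Then for any two interior predictions $z,z'$ there is an affine function $h$ on $\mathcal G$ with

$$X[\tilde S_z-\tilde S_{z'}]=h(\Psi(X))\quad\text{for all }X\in\mathcal H. \tag{A.2}$$

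**Proof**: Let $\Psi(X)=\Psi(X')=P$ and fix $z_0\in T(P)$. It suffices to show that $(X-X')[\tilde S_z-\tilde S_{z_0}]=0$ for every interior $z$. Subtracting the same identity for $z'$ then shows that the left side of (A.2) depends only on $\Psi(X)$.

Because $z$ is interior, there are $Y\in\mathcal H$ and $t^*>0$ with $z\in T(P_{t^*})$, where $P_t=(P+t\Psi(Y))/(1+t)$. Put $z_{t^*}=z$ and choose $z_t\in T(P_t)$ for $0<t<t^*$. For every $t\in[0,t^*]$, the prediction $z_t$ minimizes the integrated loss under both $X+tY$ and $X'+tY$.

Take $0\le s<t\le t^*$ and set $e=\tilde S_{z_t}-\tilde S_{z_s}$. Optimality at $s$ and at $t$ gives

$$-sY[e]\le X[e]\le-tY[e]. \tag{A.3}$$

The same bounds hold for $X'[e]$, so

$$\big|(X-X')[\tilde S_{z_t}-\tilde S_{z_s}]\big|\le(t-s)\,Y[\tilde S_{z_s}-\tilde S_{z_t}]. \tag{A.4}$$

Sum (A.4) over the partition of $[0,t^*]$ into $n$ equal intervals. The right side telescopes, and

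$$\big|(X-X')[\tilde S_z-\tilde S_{z_0}]\big|\le\frac{t^*}{n}\,Y[\tilde S_{z_0}-\tilde S_z]. \tag{A.5}$$

Letting $n\to\infty$ completes the proof.■

**Lemma 3**: Let $P_1,P_2,P_3\in\mathcal M(J)$ be noncollinear. Every affine function on $\operatorname{aff}\{P_1,P_2,P_3\}$ has the form $P\mapsto P[f]$ for a measurable $f$ with at most three values.

**Proof**: By linear independence, the vectors $p(B)=(P_1(B),P_2(B),P_3(B))$ span $\mathbb R^3$. Choose three sets whose vectors form a basis. The vectors of the cells of the finite partition that they generate also span $\mathbb R^3$. We can therefore extend $p(J)\ne0$ to a basis by $p(B_1)$ and $p(B_2)$ for two of the cells. With $B_3=J\setminus(B_1\cup B_2)$, the matrix $(P_i(B_j))$ is invertible. A function that is constant on each $B_j$ can thus be given any prescribed integrals under $P_1,P_2,P_3$.■

## Appendix B Proofs

**Proof of Theorem 3**: Part (e) implies (c) by (4.2). Part (c) implies (a) and (b): apply (4.3) to each $S_z$, or to each component of $V_z$, and note that the factor $F[w]$ changes neither minimizers nor zeros.

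Call a $\mathcal G$-integrable $f$ *admissible* if $F\mapsto\Phi(F)[f]$ is elicitable or identifiable. The functional $P\mapsto P[f]$ is elicited by $z^2-2zf(u)$ and identified by $z-f(u)$. Each of (a) and (b) therefore makes every $\mathcal G$-integrable $f$ admissible, and in particular implies (d).

Assume (d) from now on. Steps 1–5 prove (4.3) for all admissible $f$, without using richness. This shows that each of (a) and (b) implies (c). Step 6 proves (e) for rich classes.

*Step 1: Segments are mapped into lines.* We claim that

$$\Phi([F,G])\subseteq\operatorname{aff}\{\Phi(F),\Phi(G)\}\quad\text{for all }F,G\in\mathcal F. \tag{B.1}$$

For $f$ with at most three values, the level sets of $\Phi(\cdot)[f]$ are convex. If $\Phi(F)=\Phi(G)$, indicator functions show that $\Phi$ is constant on $[F,G]$. Otherwise, suppose that some $H\in[F,G]$ is mapped off the line through $\Phi(F)$ and $\Phi(G)$. Lemma 3 gives $f$ with $\Phi(F)[f]=\Phi(G)[f]=0$ and $\Phi(H)[f]=1$, contradicting convexity.

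*Step 2: Injectivity on triangles.* Let $F_1,F_2,F_3\in\mathcal F$ have noncollinear images $P_1,P_2,P_3$. By (B.1), their convex hull $\Delta$ is a nondegenerate triangle, and $\Phi(\Delta)$ lies in the plane $\Pi=\operatorname{aff}\{P_1,P_2,P_3\}$.

For a line $\ell\subset\Pi$, put $C_\ell=\Delta\cap\Phi^{-1}(\ell)$. By Lemma 3, this is the intersection of $\Delta$ with a level set of an elicitable or identifiable functional. By Section 3.2, it is closed and convex. Intersecting two lines shows that the preimage in $\Delta$ of a point is also closed and convex.

Suppose that $E=\Delta\cap\Phi^{-1}(\{P\})$ contains two distinct points, and let $\Lambda$ be the line through them. As $\ell$ runs through the lines of $\Pi$ containing $P$, the sets $C_\ell\setminus E$ are pairwise disjoint and cover $\Delta\setminus E$. Each $C_\ell$ contains $E$, so it is either two-dimensional or a nondegenerate segment of $\Lambda$. The set $C_\ell\setminus E$ is relatively open in $C_\ell$. If nonempty, it therefore contains either a disc of $\Delta$ or an open interval of $\Lambda$. Hence only countably many of these sets are nonempty.

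Take $G,G'\in\Delta\setminus E$. If $[G,G']$ meets $E$, then (B.1) puts $\Phi(G)$ and $\Phi(G')$ on the same line through $P$. If it does not, then $[G,G']$ is a countable disjoint union of the closed sets $[G,G']\cap C_\ell$, and Sierpiński's theorem gives the same conclusion. Thus $\Phi(\Delta)$ lies on one line, a contradiction. So $\Phi$ is injective on $\Delta$.

*Step 3: The form of $\Phi$ on a triangle.* For $x\in[0,\infty)^3\setminus\{0\}$, write

$$F_x=\frac{\sum_i x_iF_i}{\sum_i x_i},\qquad \Phi(F_x)=\sum_i\phi_i(x)P_i,\qquad\sum_i\phi_i(x)=1. \tag{B.2}$$

By (B.1), $x_i=0$ implies $\phi_i(x)=0$. If $x_3>0$ and $(x_1,x_2)\ne(0,0)$, then (B.1) gives

$$\phi(x)=(1-\phi_3(x))\,\phi(x_1,x_2,0)+\phi_3(x)\,(0,0,1), \tag{B.3}$$

and injectivity gives $\phi_3(x)\notin\{0,1\}$. The same holds after permuting the indices. Consequently $\phi_i(x)=0$ exactly when $x_i=0$. Moreover, for $x_i,x_j>0$, the ratio $\phi_i(x)/\phi_j(x)$ depends only on $x_i/x_j$.

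Put $c_i=\phi_i(1,1,1)\ne0$ and $\eta_i=\phi_i/c_i$. Write $\eta_i(x)/\eta_j(x)=m_{ij}(x_i/x_j)$, so that $m_{ij}(1)=1$. Evaluating at $x=(st,t,1)$ gives

$$m_{13}(st)=m_{12}(s)\,m_{23}(t)\quad\text{for all }s,t>0. \tag{B.4}$$

Setting $s=1$ or $t=1$ shows that these three functions are one multiplicative function $m$. It never vanishes, so $m(t)=m(\sqrt t)^2>0$.

The relation $\eta_1=\eta_2+\eta_3$ holds at $(1,1,0)$ and at $(1,0,1)$. By (B.1), it also holds at $(s+t,s,t)$. Dividing by $\eta_3$ and multiplying by $m(t)$ yields $m(s+t)=m(s)+m(t)$. Thus $m$ is increasing and fixes the positive rationals, so $m(t)=t$. It follows that $\eta(x)$ is proportional to $x$, and

$$\Phi(F_x)=\frac{\sum_i c_ix_iP_i}{\sum_i c_ix_i}. \tag{B.5}$$

The denominator never vanishes, because $\sum_i\phi_i(x)=1$. It equals $1$ at $(1,1,1)$, so it is positive throughout, and all $c_i$ are positive.

*Step 4: A global weight.* Call $F$ and $G$ *separated* if $\Phi(F)\ne\Phi(G)$. By nondegeneracy, a separated pair forms two vertices of a triangle as in Step 2. By (B.5), there is a unique $r(F,G)>0$ such that

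$$\Phi(sF+(1-s)G)=\frac{s\,r(F,G)\,\Phi(F)+(1-s)\Phi(G)}{s\,r(F,G)+1-s}\quad\text{for all }s\in[0,1]. \tag{B.6}$$

For pairwise separated $F,G,H$ we have

$$r(F,G)\,r(G,H)=r(F,H). \tag{B.7}$$

If the images are noncollinear, this follows from $r(F_i,F_j)=c_i/c_j$. If they are collinear, choose $N\in\mathcal F$ with image off their line. The noncollinear case gives $r(F,G)=r(F,N)/r(G,N)$, and likewise for the other two pairs, which proves (B.7).

Fix one triangle as in Step 3. Define $W(F)=c_i\,r(F,F_i)$ for any $i$ with $P_i\ne\Phi(F)$. By (B.7), the choice of $i$ does not matter. For separated $F,G$, some $P_i$ differs from both of their images, and therefore

$$r(F,G)=W(F)/W(G). \tag{B.8}$$

We show that $\Psi=W\Phi$ is affine. Consider any triangle with noncollinear vertex images, with its own constants $c_i$, and normalize $\sum_i x_i=1$. By (B.5), $r(F_x,F_{x'})=\sum_i c_ix_i/\sum_i c_ix_i'$ for $x\ne x'$. By (B.8), $W(F_x)$ is then a constant multiple of $\sum_i c_ix_i$, so $\Psi$ is affine on this triangle. In particular, $\Psi$ is affine on every segment with separated endpoints.

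Extend $\Psi$ and $\Phi$ to positive multiples by $\Psi(cF)=c\Psi(F)$ and $\Phi(cF)=\Phi(F)$. Then $\Psi$ is additive on separated pairs. Now let $\Phi(F)=\Phi(G)$ and $M=sF+(1-s)G$ with $0<s<1$, and choose $H$ separated from $F$. By (B.1), $H$ is separated from $M$. By (B.6), $(1-s)G+H$ is separated from $F$. Hence

$$\Psi(M)+\Psi(H)=\Psi\big(sF+((1-s)G+H)\big)=s\Psi(F)+(1-s)\Psi(G)+\Psi(H). \tag{B.9}$$

So $\Psi$ is affine on all of $\mathcal F$, and the normalization (A.1) is available.

*Step 5: Integral representation.* Call a function on $\mathcal H$ *integral* if it has the form $X\mapsto X[v]$ for an $\mathcal F$-integrable $v$. Such functions form a vector space.

Let $f$ be admissible, and suppose that the affine function $\theta(X)=\Psi(X)[f]$ is not constant. Its range is an interval. We claim that, for all $z<z'$ in the interior of this interval, $\theta-c$ is integral for some $c\in[z,z']$.

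Suppose first that $\Phi(\cdot)[f]$ has a strict identification function $\tilde V$. By Lemma 1, each component of $X[\tilde V_z]$ is a multiple of $\theta(X)-z$. By strictness, one of these multiples is nonzero, so the claim holds with $c=z$.

Suppose instead that $\Phi(\cdot)[f]$ has a strictly consistent loss function $\tilde S$. Apply Lemma 2 to the affine map $\theta$ and the functional $t\mapsto\{t\}$ on its range, for which $z$ and $z'$ are interior. We obtain $X[\tilde S_z-\tilde S_{z'}]=h(\theta(X))$ with $h$ affine. Strict consistency gives $h(z)<0<h(z')$. So $h(t)=\beta(t-c)$ with $\beta>0$ and $c\in(z,z')$, which proves the claim.

Applying the claim to two disjoint intervals shows that $\theta-c$ and $\theta-c'$ are integral for some $c\ne c'$. Hence both $\theta$ and the constant $1$ are integral. By nondegeneracy, some indicator function has nonconstant $\theta$, so there is indeed a $w$ with $X[w]=1$ on $\mathcal H$. Constant functions $\theta$ are then integral too.

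Thus every admissible $f$ has a $v_f$ with $\Psi(X)[f]=X[v_f]$ on $\mathcal H$. Substituting $X=F/W(F)$ gives $F[w]=W(F)>0$ and (4.3).

*Step 6: The kernel.* Let $\mathcal F$ be rich, and write $v_B$ for $v_f$ with $f=\mathbb 1_B$.

Under (R1), we have $w(y)=W(\delta_y)>0$. Define $K(y,B)=\Phi(\delta_y)(B)=v_B(y)/w(y)$. This is a distribution in $B$ and a measurable function of $y$, and (4.1) follows from (4.3).

Under (R2), (3.5) shows that $w>0$ a.s., and we redefine $w=1$ on the exceptional set. It also shows that $k_B=v_B/w$ satisfies $0\le k_B\le1$ and $k_J=1$ a.s. By monotone convergence and (3.5), $k_{\bigcup B_n}=\sum_n k_{B_n}$ a.s. for each disjoint sequence $(B_n)$.

We now follow the usual construction of regular conditional distributions. Identify $J$ with a Borel subset of $\mathbb R$ through a Borel isomorphism. Outside one $\mu$-null set, $q\mapsto k_{J\cap(-\infty,q]}(y)$ is nondecreasing and right-continuous on the rationals, with limits $0$ and $1$. It therefore defines a distribution $K(y,\cdot)$ on $\mathbb R$, measurably in $y$. The $\pi$–$\lambda$ theorem gives $K(\cdot,B)=k_{B\cap J}$ a.s. for each Borel set $B$. In particular, $K(\cdot,J)=1$ a.s. Setting $K(y,\cdot)$ equal to a fixed distribution on $J$ for the exceptional $y$ gives (4.1).

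Finally, let $(w,K)$ and $(w',K')$ both satisfy (4.1). For separated $F,G$, (B.6) gives $F[w]/G[w]=r(F,G)=F[w']/G[w']$. Any two members of $\mathcal F$ are separated from a common third, so $F[w']/F[w]$ is a constant $c$. By (3.5), $w'=cw$ a.s., and then $K'(\cdot,B)=K(\cdot,B)$ a.s. for each $B$. Using a countable generating algebra shows that the kernels agree a.s.■

**Proof of Theorem 4**: We use (A.1) with $W(F)=F[w]$. The premise of Definition 6 says that $X[v]$ depends on $X\in\mathcal H$ only through $\Psi(X)$.

(a) implies (b): Fix $z_0\in D$ and put $a=\tilde S_{z_0}$. By Lemma 2, each $\tilde S_z-a$ satisfies the premise of Definition 6. Let $S_z$ be the function provided by the lifting property. Then

$$F[\tilde S_z]=F[w]\,\Phi(F)[S_z]+F[a], \tag{B.10}$$

which is (4.4). The minimizers of $F[\tilde S_z]$ and $\Phi(F)[S_z]$ coincide, so $S$ inherits (strict) consistency.

(a) implies (d): Let $\Psi(X)=\Psi(X')$ and $z\in D$. Since $z$ is interior, there are $Y\in\mathcal H$ and $\lambda\in(0,1)$ such that $\tilde V_z$ integrates to zero under both $\lambda X+(1-\lambda)Y$ and $\lambda X'+(1-\lambda)Y$. Hence $X[\tilde V_z]=X'[\tilde V_z]$. Lifting each component gives $V_z$ with $F[\tilde V_z]=F[w]\,\Phi(F)[V_z]$, so the zeros coincide.

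Part (b) implies (c), and (d) implies (e), because the implications from $T$ to $T\circ\Phi$ follow from (4.2).

Each of (c) and (e) implies (a): Let $v$ satisfy the premise of Definition 6, so that $F[v]/F[w]=\theta(\Phi(F))$ for an affine $\theta$ on $\mathcal G$. If $\theta$ is constant, take $f$ equal to that constant. Otherwise choose $c$ such that $\theta-c$ takes both signs. On $D=\{0,1\}$, define

$$T_1(P)=\operatorname*{arg\,min}_{z\in D}z(\theta(P)-c),\qquad T_2(P)=\{z\in D:z(\theta(P)-c)=0\}. \tag{B.11}$$

Every $P\in\mathcal G$ has positive weight in some mixture with $\theta=c$, where both functionals equal $D$. Thus $T_1$ and $T_2$ are open. The function $z(v(y)-cw(y))$ is strictly consistent for $T_1\circ\Phi$ and is a strict identification function for $T_2\circ\Phi$.

Under (c), take a strictly consistent $S$ for $T_1$ and put $e=S_1-S_0$. Under (e), take a strict identification function $V$ for $T_2$ and put $e=V_1$. In either case, $P[e]=0$ exactly when $\theta(P)=c$. By Lemma 1, some component $e_j$ satisfies $P[e_j]=\beta(\theta(P)-c)$ with $\beta\ne0$. Then $f=c+e_j/\beta$ has $P[f]=\theta(P)$ on $\mathcal G$, as required.■

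**Proof of Theorem 5**: By (3.5), $w>0$ a.s., and we may assume that $w>0$ everywhere. Let $v$ satisfy the premise of Definition 6, and put $h=v/w$. We show that $h=f\circ g$ a.s. for a measurable $f$.

Under (R1), $g(y)=g(y')$ implies $\Phi(\delta_y)=\Phi(\delta_{y'})$, and hence $h(y)=h(y')$. For every real $q$, the analytic sets $g(\{h\le q\})$ and $g(\{h>q\})$ are therefore disjoint. Lusin's theorem gives a Borel set $B_q$ with $\{h\le q\}=g^{-1}(B_q)$. So $h$ is measurable with respect to the $\sigma$-algebra generated by $g$, and the Doob–Dynkin lemma provides $f$.

Under (R2), let $\nu=w\mu/\mu[w]$, under which $h$ is integrable. For a Borel set $E$ with $\mu(E)>0$, let $k=\mathbb E_\nu[\mathbb 1_E\mid g]$. The measures $\mathbb 1_E\mu$ and $k\mu$ are nonzero and have bounded densities, so they belong to the cone $\mathcal C$. By the definition of conditional expectation, they have the same image under $\Psi$. The premise then shows that they give $v$ the same integral. Consequently

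$$\nu[h\,\mathbb 1_E]=\nu[hk]=\nu\big[\mathbb E_\nu[h\mid g]\,\mathbb 1_E\big]. \tag{B.12}$$

Since $E$ is arbitrary and $\nu$ is equivalent to $\mu$, we get $h=\mathbb E_\nu[h\mid g]$ a.s., which provides $f$.

In both cases $F[w\,|f\circ g|]=F[|v|]<\infty$ for every $F\in\mathcal F$. Thus $f$ is $\mathcal G$-integrable and $\Phi(F)[f]=F[v]/F[w]$, which proves the lifting property.

Here $Af=w\cdot(f\circ g)$. Theorem 4 gives part (c), and it gives the representations in (a) and (b) in expectation. By (3.5), these hold almost surely. Their sufficiency follows from (4.2).■
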